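# Undecidability of Parameter Selection for Two Solution Algorithms in Indefinite Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that no algorithm can decide whether some decomposition parameter makes the *Proximal DC decomposition algorithm* converge, from a given point, to the global solution of a given indefinite quadratic program. The same is true for the *Projection DC decomposition algorithm*, that is, for gradient projection with a constant step size. It is also undecidable whether the limit depends on the parameter, and whether smaller parameters always give better convergence rates. The polytope, the Hessian matrix, and the initial point can all be fixed; only one coefficient of the linear term varies. The proof turns the discretization error of the algorithms into a rounding operation, with which a DCA sequence tests a Diophantine system.

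## 1 Introduction

Two standard local methods for the indefinite quadratic programming problem under linear constraints (the IQP) come from the DC (Difference-of-Convex-functions) decompositions of Pham Dinh, Le Thi, and Akoa [11]. They are the *Projection DC decomposition algorithm* (Algorithm A) and the *Proximal DC decomposition algorithm* (Algorithm B). Once the initial point is chosen, each has a single free quantity, the decomposition parameter $\rho$.

For a fixed $\rho$, convergence is well understood. If the IQP has a solution, every iterative sequence converges $R$-linearly to a Karush-Kuhn-Tucker (KKT) point. This is due to Tuan [14] for Algorithm A and to Cuong, Lim, and Yen [4] for Algorithm B.

Much less is known when $\rho$ varies. In the numerical tests of [4, Section 5], both algorithms slow down as $\rho$ increases, which suggests taking $\rho$ as small as possible. However, a change of $\rho$ may also change the limit, and with it both the rate of convergence and the quality of the answer. This leads to a question which, to our knowledge, has not been considered: *Given an IQP and an initial point, can one determine whether anything is gained by changing the decomposition parameter?*

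The first aim of this paper is to give a negative answer. We construct a family of IQPs of fixed size for which *it is undecidable whether some admissible parameter leads to the global solution*, although that solution is known in advance.

The second aim is to draw the consequences for parameter selection. For the same family:

- it is undecidable whether the monotone dependence of the rate on $\rho$, observed in [4], holds for a given problem;
- it is undecidable whether the limit becomes independent of $\rho$ as the step size $1/\rho$ tends to zero;
- no computable function of the data tells how far one has to search for a successful parameter.

These results complement the known hardness theorems for the IQP. Global minimization is NP-hard [10], and so is finding a local minimizer [1]. Finding a KKT point is CLS-complete [6], even with two negative eigenvalues [8]. All these problems can be solved by enumerating faces.

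Closer to our subject, Chatziafratis, Roughgarden, and Wang [3] simulate polynomial-space computations by online gradient descent. Blondel, Bournez, Koiran, and Tsitsiklis [2] prove undecidability theorems for saturated linear systems, which need not be descent methods. Those constructions follow a machine step by step. Here every run converges and executes the same finite list of instructions, and undecidability comes from the choice of $\rho$. Positive results on learning a step size for strongly convex problems are given in [7].

Three ideas are borrowed. Richardson [13] used a periodic function both to test integrality and to pack several unknowns into one real variable. Our unknowns are digits of an expansion in a non-integer base, as in Rényi [12]. Slow passage near a saddle point, which we use as a timer, underlies the lower bounds of Du et al. [5].

There are four further sections. Section 2 recalls the algorithms. Section 3 reduces Diophantine systems to programs with three kinds of instructions. Section 4 realizes these programs by DCA sequences and proves the main theorem. Its consequences and limitations are discussed in Section 5.

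## 2 Preliminaries

The IQP is the problem
$$\min\Big\{f(x):=\tfrac12x^TQx+q^Tx\ :\ x\in C\Big\},\tag{2.1}$$
where $Q\in\mathbb R^{n\times n}$ is symmetric and $C\subset\mathbb R^n$ is a nonempty polyhedral convex set. The smallest and largest eigenvalues of $Q$ are $\lambda_1(Q)$ and $\lambda_n(Q)$. We write $P_C$ for the metric projection onto $C$ and put $t_+=\max\{t,0\}$. Both algorithms start from an arbitrary $x^0\in\mathbb R^n$.

**Algorithm A.** For a positive $\rho\ge\lambda_n(Q)$, set $x^{k+1}=P_C\big(x^k-\rho^{-1}\nabla f(x^k)\big)$.

**Algorithm B.** For a positive $\rho>-\lambda_1(Q)$, let $x^{k+1}$ be the minimizer of $f(x)+\frac\rho2\|x-x^k\|^2$ on $C$.

Such values of $\rho$ are called *admissible*, and $\{x^k\}$ is called a *DCA sequence*.

To treat the two algorithms together, put $h=1/\rho$. Let $\hat k=k$ for Algorithm A and $\hat k=k+1$ for Algorithm B. Then $x^{k+1}$ is characterized by
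$$x^{k+1}=P_C\big(x^k-h\nabla f(x^{\hat k})\big).\tag{2.2}$$
If the constraints are written as $\langle c_l,x\rangle\le b_l$, this means that $x^{k+1}\in C$ and
$$x^{k+1}=x^k-h\nabla f(x^{\hat k})-\sum_l\mu_lc_l,\tag{2.3}$$
where $\mu_l\ge0$, and $\mu_l=0$ unless constraint $l$ is active at $x^{k+1}$. For bounded $C$, (2.2) gives $\|x^{k+1}-x^k\|\le h\max_C\|\nabla f\|$ for all $k\ge1$.

Two known theorems will be used.

**Theorem 2.1** (See [14, Theorem 2.1] and [4, Theorem 3.3]). *If (2.1) has a solution, then every DCA sequence of either algorithm converges $R$-linearly to a KKT point $x^*$.*

The number $\limsup_k\|x^k-x^*\|^{1/k}<1$ is called the *$R$-factor* of the sequence.

**Theorem 2.2** (Davis, Putnam, Robinson, and Matiyasevich; see [9]). *Let $\mathcal W$ be a recursively enumerable set of positive integers. There is a finite system of equations of the forms*
$$y_i=1,\qquad y_i+y_{i'}=y_{i''},\qquad y_iy_{i'}=y_{i''}\tag{2.4}$$
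*in unknowns $y_1,\dots,y_\ell$ which has a solution in nonnegative integers with $y_1=N$ if and only if $N\in\mathcal W$.*

The form (2.4) is obtained from the usual single equation by introducing an unknown for each subexpression. From now on, $\mathcal W$ and its system are fixed.

## 3 Arithmetic with One Real Parameter

Let $\tau(X)$ be the distance from $X\in\mathbb R$ to $\mathbb Z$, and let $\psi(X)=\min\{\tau(X),1/4\}$.

By an *expression* we mean a function of $M\ge1$ and $\nu\in(0,1]$ obtained from $1$ and $\nu$ by finitely many rational linear combinations and operations
$$X\mapsto X_+,\qquad X\mapsto MX,\qquad X\mapsto\psi(X).$$
Absolute values, maxima, and minima of expressions are expressions. Multiplication of two expressions is not among the operations. The next lemma shows that one can do without it.

**Lemma 3.1.** *There is an expression $F(M,\nu)$ with the following properties for every positive integer $N$:*

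(a) *if $F(M,1/N)>-1$, then $\tau(M)<1/8$ and (2.4) has a solution in nonnegative integers with $y_1=N$ and all $y_i\le2M$;*

(b) *if $N\in\mathcal W$, then $F(M,1/N)\ge1$ for arbitrarily large values of $M$.*

*Proof.* Put $r(X)=\psi(X+\frac18)-\frac18$ and $[X]=X-r(X)$. If $\tau(X)\le1/8$, then $[X]$ is the integer nearest to $X$. For an expression $X$, define
$$R_0(X)=r(M^2X),\qquad R_i(X)=r\big(M^2R_{i-1}(X)\big),\qquad D_i(X)=\big[M^2R_{i-1}(X)\big]$$
for $1\le i\le\ell$. Set $\theta_i=R_i(1)$ and $y_i=D_i(1)$. The following expressions will be called *tests*:

1. $8\psi(X)$ for $X\in\{M,\,M\nu,\,M^2,\,M^2\theta_0,\dots,M^2\theta_{\ell-1}\}$, and $16M|\theta_i|$ for $0\le i\le\ell$;
2. $-y_i$ and $y_i-M$ for $1\le i\le\ell$;
3. $|y_i-1|$, $|y_i+y_{i'}-y_{i''}|$, or $|D_{i'}(y_i)-y_{i''}|$, one for each equation (2.4) of the corresponding form;
4. $\big|D_1([M\nu])-[M]\big|$ and $y_1+2-[M\nu]$.

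Let $F=3-4E$, where $E$ is the maximum of all tests.

Suppose first that the tests of group 1 are less than $1$. Then $[M]$, $[M\nu]$, $[M^2]$, and all $y_i$ are integers. For an integer $X$ with $|X|\le2M$, we have $|X\theta_i|\le1/8$ and
$$M^2X=X[M^2]+X\theta_0,\qquad M^2X\theta_{i-1}=Xy_i+X\theta_i.$$
Induction on $i$ therefore gives
$$R_i(X)=X\theta_i,\qquad D_i(X)=Xy_i.\tag{3.1}$$

(a) If $F>-1$, all tests are less than $1$. In particular, $\tau(M)<1/8$. Group 2 gives $0\le y_i\le2M$. By (3.1), the tests of groups 3 and 4 are integers. Hence the $y_i$ solve (2.4), and $X:=[M/N]$ satisfies $Xy_1=[M]$ and $X\ge y_1+2$.

Since $|Xy_1-M|\le1/8$ and $|XN-M|\le N/8$, we get $X|y_1-N|\le(N+1)/8$. If $y_1\ne N$, this contradicts
$$N+1\le y_1+1+|y_1-N|\le X|y_1-N|.$$

(b) Take a solution $\bar y$ with $\bar y_1=N$, and a large multiple $K$ of $N$. By the Intermediate Value Theorem, the equation $B=K^2+\sum_{i=1}^\ell\bar y_iB^{-i}$ has a root $B\in[K^2,K^2+1]$. Put $M=\sqrt B=K+o(1)$. Induction gives
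$$y_i=\bar y_i,\qquad\theta_i=\sum_{l>i}\bar y_lB^{i-l}=O(K^{-2}).$$
Moreover, $[M]=K$ and $[M/N]=K/N$. So the tests of group 1 tend to $0$ as $K\to\infty$. By (3.1), the other tests are nonpositive for large $K$. $\square$

Next we translate expressions into operations that a DCA sequence can perform. A *program* acts on a vector $W\in\mathbb R^d$ of *registers*, initially $(1,\nu,0,\dots,0)$. It is a finite list of instructions of three types.

**(P)** Project $W$ onto $\{\langle c,W\rangle\le0\}$ or onto $\{\langle c,W\rangle=0\}$, where $c\ne0$ is a given rational vector.

**(M)** Replace a given register $W_i$ by $MW_i/2$.

**(R)** For given distinct indices $i$ and rational numbers $\beta_i>0$, replace $W_i$ by $\beta_i\Phi_\varphi(W_i/\beta_i)$, where
$$\Phi_\varphi(Y)=\frac{5Y}{12}+\tau\Big(\frac Y{12}+\varphi\Big).$$

The *phase* $\varphi\in\mathbb R$ is not under our control. It is common to all registers of one instruction, but may differ between instructions.

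**Lemma 3.2.** *For every expression $F$ there are a program and a rational $\kappa>0$ such that, for all $M$, $\nu$, and all phases, a designated register finally holds $\kappa F(M,\nu)$. Moreover, $W_i/\beta_i\ge12$ whenever an instruction* (R) *is applied to $W_i$.*

*Proof.* Say that a register *stores* $X$ if it holds $\kappa X$ for a known rational $\kappa>0$. We use as many fresh zero registers as needed.

Projection onto $\{W_i=W_l\}$, with $W_l$ fresh, makes both registers store what $W_i$ stored. So every operation may be performed on copies.

Projection onto $\{W_l=\alpha W_i+\alpha'W_{i'}\}$, with $W_l$ fresh, puts $(\alpha W_i+\alpha'W_{i'})/(1+\alpha^2+\alpha'^2)$ into $W_l$. This gives rational linear combinations. Projection onto $\{W_i\ge0\}$ gives $X_+$, and (M) gives $MX$.

It remains to compute $\psi$. If a register holds $\kappa Z$ with $Z\ge1$, then (R) with $\beta=\kappa/12$ makes it store $5Z+\tau(Z+\varphi)$. From this we obtain $\tau(Z+\varphi)$. Apply one such instruction to the four values $1$, $\frac54$, $|X|+1$, and $|X|+\frac54$. It then suffices to use, with $t=|X|$, the identity
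$$\psi(t)=\min\Big\{\tfrac14,\ \max\big\{|\tau(t+\varphi)-\tau(\varphi)|,\ |\tau(t+\varphi+\tfrac14)-\tau(\varphi+\tfrac14)|\big\}\Big\}.$$

To verify it, divide $\mathbb R/\mathbb Z$ into four quarters at the multiples of $1/4$. Suppose that $\varphi$ and $t+\varphi$ lie in the same or adjacent quarters. Then one of the 1-Lipschitz functions $\tau$ and $\tau(\cdot+\frac14)$ has constant slope $\pm1$ on a half-circle containing both points, so the maximum equals $\tau(t)$.

If the two points lie in opposite quarters, then $\tau(t)\ge1/4$. Either the sum or the difference of the two functions changes by $1/2$ from one point to the other, so the maximum is also at least $1/4$. $\square$

Instruction (R) has its particular form because gradient projection produces it on a linear program in three variables.

**Lemma 3.3.** *Let $\Omega=\{(Y,U,V):U+Y\le0,\ U+V\le0,\ U\le0\}$, and let $2\le Y_0\le2T$. Iterate the map $\zeta\mapsto P_\Omega(\zeta+(0,2,5))$ from $(Y_0,-2T,-5T)$. After any number $l>T+Y_0/12$ of steps, the first coordinate equals $\Phi_T(Y_0)$.*

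*Proof.* Put $t=l-T$. By induction, the $l$-th iterate is
$$(Y_0,\,2t,\,5t)\ \text{ if }t\le-\tfrac{Y_0}2,\qquad \big(\tfrac{Y_0}2-t,\ t-\tfrac{Y_0}2,\ 5t\big)\ \text{ if }-\tfrac{Y_0}2\le t\le\tfrac{Y_0}{12}.$$
Indeed, these points result from projecting onto $\{U+Y\le0\}$ alone, and they belong to $\Omega$.

The second interval has length greater than $1$. At the last iterate with $t$ in this interval, put $g=Y_0/2-6t\in[0,6)$. That iterate is $(Y,-Y,Y-g)$, where $Y=5Y_0/12+g/6$. The next one is
$$(Y-\lambda,\ -Y+2-\lambda-\mu,\ Y-g+5-\mu),\qquad\lambda=\frac{(g-3)_+}3,\quad\mu=\frac{7-g-\lambda}2.$$
To see this, note that the point is feasible and that $\lambda,\mu\ge0$. It satisfies $U+V=0$, and it satisfies $U+Y=0$ if $\lambda>0$.

Every later step adds $(0,-\frac32,\frac32)$. Finally, $g/6-\lambda=\tau(g/6)$ and $g/6\equiv Y_0/12+T\pmod1$. $\square$

## 4 Undecidability Theorem

Take the program of Lemma 3.2 for the expression $F$ of Lemma 3.1, and append an instruction (M) acting on the register that holds $\kappa F$. Number the instructions $j=1,\dots,J$. Put
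$$\varepsilon=\frac1{40(J+1)},\qquad M=\rho^{\varepsilon},\qquad\Lambda=\rho^{1/10},\qquad k_e=\lfloor(J+1)\rho\log\rho\rfloor.$$
Note that $M^J\le\Lambda$. We construct an IQP, independent of $\rho$, whose DCA sequence begins to execute instruction $j$ near step $j\rho\log\rho$. The registers are represented in units of $h$. There are four groups of variables and constraints.

*Clocks.* A clock is a pair $(u,v)$ subject to
$$0\le u\le2\eta,\qquad0\le v\le6\eta,\qquad u+v\le7\eta.\tag{4.1}$$
An instruction $j$ of type (P) or (M) has one clock, with $\eta=1$, and we put $j'=j+\frac12$. An instruction $j$ of type (R) has one clock for each of its indices $i$, with $\eta=j\beta_i$, and we put $j'=j$.

*Memory.* The vector $w$ consists of registers $w_1,\dots,w_d$ and one variable $a_j$ for each instruction $j$ of type (M). Each clock is tied to the memory by a constraint called its *link*:
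$$\text{(P)}\ \ \langle c,w\rangle\le2-u\ \text{ or }\ |\langle c,w\rangle|\le2-u;\qquad\text{(M)}\ \ |w_i-a_j|\le2-u;\qquad\text{(R)}\ \ w_i\le2\eta-u.$$
In case (P), $c$ involves only the registers, and the absolute value is used for a hyperplane. We also require $\|w\|_\infty\le\omega$. The rational number $\omega\in(0,\varepsilon]$ is so small that the left side of each link is at most $\eta/2$.

*Output.* Two variables $u_*$ and $p$ satisfy
$$0\le u_*\le2,\qquad\|\tilde w\|_\infty\le2-u_*,\qquad a_J\ge-\omega/2,\qquad p\ge0,\qquad a_J+p\le\omega,\tag{4.2}$$
where $\tilde w$ is $w$ without the coordinate $a_J$.

*Start.* Let $\xi$ run through $w_1$, $u_*$, all $u$, and all $v$, and put $\sigma_\xi=1,\ 2,\ 2\eta,\ 5\eta$, respectively. Three more variables satisfy $0\le s\le1$, $0\le s'\le1$, $0\le z\le G$, and
$$|\xi-\sigma_\xi s|\le z\ \text{ for all }\xi,\qquad|w_2-s'|\le z.\tag{4.3}$$
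The large integer $G$ is chosen in Lemma 4.1.

These constraints define a rational polytope $C$. With $S=1+\sum_\xi\sigma_\xi^2$, the objective function is
$$f_N(x)=-\frac2Ns'-Ss-Gz-\sum_{\text{clocks}}\Big(\frac{u^2}{2j}+\frac{v^2}{2j'}\Big)-\frac{u_*^2}{2(J+2)}-2\varepsilon\sum_ja_j^2+\frac{p^2}2.$$
The initial point $x^0$ has $z=-1$, $p=\omega/2$, and all other coordinates zero.

In the next three lemmas, $\rho$ is sufficiently large. The threshold for $\rho$, the constants in $O(\cdot)$, and the positive constants denoted by $\delta$ are independent of $N$. For $t\ge1$, let $\gamma_t=1+h/t$ for Algorithm A and $\gamma_t=(1-h/t)^{-1}$ for Algorithm B. Put $e_k(t)=s^1\gamma_t^{k-1}$.

**Lemma 4.1.** *If $G$ is large enough, the following properties hold.*

(a) *One has $s^1=h+O(h^2)$, $\xi^1=\sigma_\xi s^1$, and $w_2^1=h/N$. The memory variables other than $w_1,w_2$ vanish at $x^1$.*

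(b) *The constraints (4.3) are inactive for $k\ge2$. The variables $s,s',z$ reach their upper bounds after finitely many steps and stay there.*

(c) *For $k\ge1$, one has $0<u^k\le2\eta e_k(j)$, $0<v^k\le5\eta e_k(j')$, and $0<u_*^k\le2e_k(J+2)$. Once $u\ge\eta$ holds for a clock, it holds forever.*

(d) *For $1\le k\le k_e$, one has $\|w^k\|=O(\Lambda h)$. For $2\le k\le k_e$, no constraint involving $w$, other than a link, is active at $x^k$.*

*Proof.* (a) The point $P_C(x^0)$ is obtained from $x^0$ by setting $z=0$. By (2.2), $x^1=P_C(x^0)+O(h)$.

Suppose that $z^1>0$. Modify $x^1$ by setting $z=0$, $\xi=\sigma_\xi s$, and $w_2=s'$. The resulting point $x'$ is feasible, and $\|x'-x^1\|=O(z^1)$. Hence
$$\langle x^0-h\nabla f_N(x^{\hat0})-x^1,\ x'-x^1\rangle=(1+O(h))z^1>0,$$
contrary to (2.2). So $z^1=0$, which forces $\xi=\sigma_\xi s$ and $w_2=s'$.

Solving the first subproblem on this face gives $Ss^1=Sh$ for Algorithm A and $(S+O(h))s^1=Sh$ for Algorithm B. In both cases $2w_2^1=2h/N$, and the remaining memory variables stay at zero.

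(b) For $2\le k\le\rho+2$, let every variable evolve from $x^1$ subject only to its own lower and upper bounds. The clocks, $u_*$, and the memory remain $O(h)$. The left sides of (4.3) are at most $C_0kh$, with $C_0$ independent of $G$. Also $z^k=\min\{G,(k-1)hG\}$.

Choose $G$ larger than $2C_0$ and larger than all values that the left sides of (4.3) can take within the bounds on the variables. Then these points are feasible and satisfy (4.3) strictly, so they are the true iterates. By the end of this period $z=G$. By (2.3), $z$ stays there, and (b) follows.

(c) Every constraint in (4.1) that bounds $u$ from above, and also the link, can be active only if $u\ge\eta$. If none is active at $x^{k+1}$, then (2.3) gives $u^{k+1}=\gamma_ju^k>u^k$. Thus $u$ stays positive, and the inequality $u\ge\eta$ persists. The multipliers can only decrease $u$, so $u^{k+1}\le\gamma_ju^k$ in all cases. The same argument applies to $v$ and $u_*$, with the thresholds $5\eta$ and $2-\omega$ in place of $\eta$.

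(d) By (2.3), $p$ is nonincreasing, so $p\le\omega/2$. Hence every constraint on $w$ other than (4.3) has the form $\langle c,w\rangle\le b$, where $b$ may depend on the other variables and is nonnegative at the iterates. Take the scalar product of the $w$-part of (2.3) with $w^{k+1}$. This gives
$$\|w^{k+1}\|\le\|w^k\|+4\varepsilon h\|w^{\hat k}\|\qquad(k\ge1).$$
Therefore $\|w^k\|\le(1-4\varepsilon h)^{-k}\|w^1\|=O(\Lambda h)$ for $k\le k_e$. In this range $u_*^k=O(\rho^{-1/(J+2)})$ by (c). The last assertion follows. $\square$

Let $k(t)$ be the first index with $e_k(t)\ge1$. Since $s^1=h(1+O(h))$ and $\log\gamma_t=h/t+O(h^2)$, we have
$$k(t)=t\rho\log\rho+O(\log\rho)\qquad(1\le t\le J+1).\tag{4.4}$$
For a constant $L$, the *window* of instruction $j$ is the interval from $k_j^-=\lfloor k(j)-L\Lambda\rfloor$ to $k_j^+=\lceil k(j')+L\Lambda\rceil$. By (4.4), the windows are disjoint, occur in the order of the instructions, and end before $k_e$.

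**Lemma 4.2.** *There is a constant $L$ such that every clock of every instruction $j$ has the following properties.*

(a) *For $1\le k\le k_j^-$, the link is inactive, $u^k=2\eta e_k(j)$, and $v^k=5\eta e_k(j')$.*

(b) *For $k\ge k_j^+$, the link is inactive. For $k\ge k_e$, one has $(u^k,v^k)=(\eta,6\eta)$.*

(c) *If the instruction has type* (P) *or* (M)*, then $u^k=2$ from some index $k(j)+O(\Lambda)$ up to the index $k(j')-1$.*

*Proof.* (a) We have
$$1-e_{k_j^-}(j)=(1+o(1))L\Lambda h/j.\tag{4.5}$$
By Lemma 4.1(c),(d), the link is therefore inactive up to $k_j^-$ if $L$ is large. So are the constraints (4.1), since $0<u<2\eta$ and $0<v<5\eta$ in this period. This proves (a). It also shows that $u^k\ge\eta$ for all $k\ge k_j^-$.

(b) Put $D=v-u$. If $v^{k+1}=6\eta$, then $D^{k+1}\ge5\eta$. Otherwise, the multiplier of $u+v\le7\eta$ cancels in (2.3), and
$$D^{k+1}\ge D^k+h\big(v^{\hat k}/j'-u^{\hat k}/j\big).\tag{4.6}$$

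We claim that $D^{k(j')}\ge3\eta$. For type (R), we have $j'=j$, and induction gives $D^k\ge\min\{3\eta e_k(j),5\eta\}$. For the other types, $v$ evolves freely before $k(j')$. At that index either it is still free or an upper constraint on it is active. In both cases $v\ge5$, while $u\le2$. This proves the claim.

If $k\ge k(j')$ and $D^k\ge3\eta$, then $v^k\ge4\eta$. Since $j'\le3j/2$ and $u\le2\eta$, the bracket in (4.6) is at least $2\eta/(3j)-O(h)$. Thus
$$D^k\ge\min\{3\eta+2\delta h(k-k(j')),\ 5\eta\}\qquad(k\ge k(j')).$$
As $2u\le7\eta-D$, we obtain
$$2\eta-u^k\ge\min\{\delta h(k-k(j')),\ \eta\}.$$
For large $L$, the link is consequently inactive from $k_j^+$ to $k_e$. From an index $k(j')+O(\rho)<k_e$ on, we have $D\ge5\eta$ and $u\ge\eta$. This forces $(u,v)=(\eta,6\eta)$, and then the link is inactive by the choice of $\omega$.

(c) Before $k(j')$ we have $v<5$, so $u+v\le7$ is inactive. Let $k_j^-\le k<k(j')-1$, and suppose that $u^{k+1}<2$. At most one inequality of the link is then active. Write it as $\langle c,w\rangle+u\le2$, with multiplier $\mu\ge0$, so that
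$$u^{k+1}-u^k=hu^{\hat k}/j-\mu.$$
If $\mu>0$, the inequality is tight at $x^{k+1}$ and valid at $x^k$. No other link is active, by (a) and (b). So (2.3) and Lemma 4.1(d) yield
$$0\le hu^{\hat k}/j+O(\Lambda h^2)-\mu(1+\|c\|^2).$$
In either case $u^{k+1}-u^k\ge\delta h$. Since $u=2-O(\Lambda h)$ at $k_j^-$, it reaches $2$ within $O(\Lambda)$ steps. It cannot leave that value before $k(j')$. $\square$

**Lemma 4.3.** *At the index $k_J^+$ one has*
$$a_J/h=\tfrac12\kappa MF(M,1/N)+O(\rho^{-1/2}).$$

*Proof.* The registers do not occur in $f_N$, so up to $k_e$ they change only inside the windows. We show that window $j$ applies instruction $j$ to $W=(w_1,\dots,w_d)/h$, with an error $O(\Lambda^3h)$.

*Type* (P). By (2.3), the registers move only along $c$. At each step, $\langle c,w\rangle$ is replaced by the nearest value that the link allows. The allowed interval always contains $0$. By Lemma 4.2(c), at some step it equals $(-\infty,0]$ or $\{0\}$, according to the instruction. Hence the projection is performed exactly.

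*Type* (M). Up to $k_j^-$ we have $a_j=0$. The multipliers of the link cancel in $\Sigma=w_i+a_j$, so within the window
$$\Sigma^{k+1}=\Sigma^k+4\varepsilon ha_j^{\hat k}.$$
While $u=2$, we have $w_i=a_j=\Sigma/2$. By (4.4) and Lemma 4.2(c), this lasts for $\frac12\rho\log\rho+O(\Lambda)$ steps. During them $\Sigma$ is multiplied by $M(1+O(\Lambda h))$. Each of the other $O(\Lambda)$ steps of the window changes $\Sigma$ by $O(\Lambda h^2)$.

The difference $w_i-a_j$ vanishes at $k(j')-1$. Its absolute value grows by at most $O(\Lambda h^2)$ per step, because the link can only move it toward zero. Since $M\le\Lambda$, at the end of the window both $w_i/h$ and $a_j/h$ equal $MW_i/2+O(\Lambda^3h)$, where $W_i$ is the incoming value.

*Type* (R). For each index $i$ of the instruction, use the coordinates
$$(Y,U,V)=\frac{(w_i,\ u-2\eta,\ v-5\eta)}{\beta_ih}.$$
The only constraints on these variables that can be active in the window are those defining $\Omega$ in Lemma 3.3. At $k_j^-$ the point is $(Y_0,-2T,-5T)$, where
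$$T=j\big(1-e_{k_j^-}(j)\big)/h=(1+o(1))L\Lambda$$
by (4.5). The number $T$ does not depend on $i$, and $Y_0\le2T$ by feasibility.

The window has $(2+o(1))L\Lambda$ steps, which is more than $T+Y_0/12$. Throughout it, $(u,v)=(2\eta,5\eta)+O(\Lambda h)$. Since $\eta=j\beta_i$, formula (2.2) becomes
$$\zeta^{k+1}=P_\Omega\big(\zeta^k+(0,2,5)+O(\Lambda h)\big),\qquad\zeta=(Y,U,V).$$
By Lemma 3.3 and the nonexpansiveness of $P_\Omega$, the final value of $Y$ is $\Phi_T(Y_0)+O(\Lambda^2h)$, provided that $Y_0\ge2$.

Now compare the registers with the exact run of the program having the same phases $T$. The initial error is $O(h)$ by Lemma 4.1(a). Every instruction is $M$-Lipschitz. By induction, the error after $j$ instructions is $O(M^j\Lambda^3h)=O(\rho^{-3/5})$. In particular, the proviso $Y_0\ge2$ always holds, since the exact value is at least $12$. The last instruction has type (M) and is applied to $\kappa F$, so the lemma follows. $\square$

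We can now state the main result.

**Theorem 4.4.** *For every recursively enumerable set $\mathcal W$ of positive integers there are a rational polytope $C$, a rational diagonal matrix $Q$, and rational vectors $q,x^0,x^+,x^-$ with the following properties. For each positive integer $N$, the problem*
$$\min\Big\{\tfrac12x^TQx+q^Tx-\tfrac2Nx_1\ :\ x\in C\Big\}\tag{$P_N$}$$
*has the unique global solution $x^+$ and a locally unique solution $x^-\ne x^+$. For either algorithm, started at $x^0$:*

(a) *If $N\notin\mathcal W$, then for every admissible $\rho$ the DCA sequence converges to $x^-$. Its $R$-factor is $1-1/\rho$ for Algorithm A and $\rho/(\rho+1)$ for Algorithm B.*

(b) *If $N\in\mathcal W$, then for infinitely many admissible integers $\rho$ the DCA sequence reaches $x^+$ after finitely many steps.*

(c) *For every $N$, the conclusion of* (a) *holds for infinitely many admissible integers $\rho$. It also holds for all admissible $\rho$ within distance $1$ of the lower end of the admissible interval.*

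*Proof.* Use the problem constructed above, with $x_1=s'$. Let $x^+$ and $x^-$ have
$$s=s'=1,\qquad z=G,\qquad(u,v)=(\eta,6\eta),\qquad u_*=2,\qquad\tilde w=0,\qquad p=0,$$
with $a_J=\omega$ in $x^+$ and $a_J=-\omega/2$ in $x^-$. Both points are feasible.

First, we verify their optimality. If the links and (4.3) are dropped, the problem splits into independent blocks.

- The variables $s,s',z$ are optimal exactly at their upper bounds.
- For a clock, the strictly convex function $u^2/j+v^2/j'$ increases in both variables, so its maximum on (4.1) is at $(\eta,6\eta)$ or $(2\eta,5\eta)$. The first point is strictly better, because $11/j'>3/j$.
- In the block $(\tilde w,u_*)$, the objective exceeds its value at $(0,2)$ by at least $(2-u_*)\big(\frac1{J+2}-2\varepsilon J\omega\big)$. This is positive at every other feasible point.
- In the block $(a_J,p)$, the function $-2\varepsilon a_J^2+p^2/2$ has the unique global minimizer $(\omega,0)$ and the strict local minimizer $(-\omega/2,0)$.

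This proves the assertions about $x^+$ and $x^-$.

Next, we determine the limit for large $\rho$. After $k_e$, the links and (4.3) are inactive, so the blocks evolve independently. By Theorem 2.1, each converges to a KKT point of its own problem. The clocks and $s,s',z$ reach their values in $x^\pm$ after finitely many steps, by Lemmas 4.1 and 4.2.

At each step, either $u_*^{k+1}\ge2-\omega$ or $u_*^{k+1}=\gamma_{J+2}u_*^k$. So the limit of $u_*$ is at least $1$. At a feasible point $(\tilde w,u_*)$ with $1\le u_*<2$, the derivative of the objective in the direction $(-\tilde w,2-u_*)$ is at most
$$-(2-u_*)\Big(\frac1{J+2}-4\varepsilon J\omega\Big)<0.$$
Hence this block converges to $(0,2)$. There the negative gradient lies in the interior of the normal cone. By (2.2), the limit is reached after finitely many steps.

It remains to consider $(a_J,p)$. Suppose that $a_J>0$ at $k_J^+$. An upper constraint on $a_J$ can then be active only if $a_J\ge\omega/2$, and otherwise $a_J$ grows geometrically. So its limit is at least $\omega/2$. The only KKT point of the block with $a_J>0$ is $(\omega,0)$, since the direction toward it is a descent direction at any other such point. The negative gradient is again interior to the normal cone. Thus $x^k=x^+$ for all large $k$.

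Suppose that $a_J<0$ at $k_J^+$. Then $a_J$ reaches $-\omega/2$ after finitely many steps and stays there. The constraints involving $p$ are never active. So $p^k=\frac\omega2(1-h)^k$ for Algorithm A and $p^k=\frac\omega2(1+h)^{-k}$ for Algorithm B. Thus $x^k\to x^-$, with the $R$-factor stated in (a).

Combining this with Lemma 4.3, we find an integer $\rho_0>\|Q\|$, independent of $N$, such that for all $\rho\ge\rho_0$,
$$\begin{aligned}F(\rho^\varepsilon,1/N)\ge\tfrac12\ &\Longrightarrow\ x^k=x^+\text{ for all large }k,\\ F(\rho^\varepsilon,1/N)\le-\tfrac12\ &\Longrightarrow\ \text{the conclusion of (a) holds.}\end{aligned}\tag{4.7}$$
Since $\rho^\varepsilon\to\infty$ and $(\rho+1)^\varepsilon-\rho^\varepsilon\to0$, there are infinitely many integers $\rho_1$ such that $\tau(\rho^\varepsilon)\ge1/8$ on $[\rho_1,\rho_1+1]$. Take $\rho_0$ among them.

Finally, add two independent variables $b_1\in[-1,1]$ and $b_2\in[1,2]$, with objective $\rho_0(b_1^2-b_2^2)/2$ and initial value $(0,2)$. This point is the unique minimizer of the new block, so the new variables never move. Now $\lambda_n(Q)=-\lambda_1(Q)=\rho_0$, and (4.7) holds for every admissible parameter.

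Assertions (a) and (c) follow from (4.7) and Lemma 3.1(a).

For (b), Lemma 3.1(b) gives arbitrarily large $\bar M$ with $F(\bar M,1/N)\ge1$. The expression $F$ uses at most $J$ multiplications by $M$, so its Lipschitz constant in $M$ on $[\bar M-1,\bar M+1]$ is $O(\bar M^J)$. If $\rho$ is an integer nearest to $\bar M^{1/\varepsilon}$, then
$$\rho^\varepsilon-\bar M=O(\bar M^{1-1/\varepsilon})=o(\bar M^{-J}).$$
Hence $F(\rho^\varepsilon,1/N)\ge1/2$ for large $\bar M$, and (4.7) applies. $\square$

## 5 Further Analysis

Choose $\mathcal W$ recursively enumerable but not recursive, and fix the data given by Theorem 4.4. The statements below hold for each of the two algorithms, started at $x^0$. They hold whether $\rho$ ranges over the admissible real, rational, or integer values.

**Corollary 5.1.** *None of the following questions about $(P_N)$ can be decided by an algorithm with input $N$:*

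(i) *Does some parameter lead to the global solution?*

(ii) *Is the limit the same for all parameters?*

(iii) *Is the limit the same for all sufficiently large parameters?*

(iv) *Is the $R$-factor a nondecreasing function of the parameter?*

(v) *Does some parameter larger than $\rho_0+1$ give a smaller $R$-factor than $\rho_0+1$?*

*Proof.* If $N\notin\mathcal W$, Theorem 4.4(a) gives the answer "no" to (i) and (v), and "yes" to the other questions. If $N\in\mathcal W$, parts (b) and (c) reverse all five answers, because a sequence that reaches its limit has $R$-factor $0$. $\square$

**Corollary 5.2.** *There is no computable function $H$ such that, whenever some parameter leads to the global solution of $(P_N)$, a parameter $\rho\le H(N)$ does so.*

*Proof.* If $\rho$ leads to $x^+$, then $F(\rho^\varepsilon,1/N)>-1$ by (4.7). By Lemma 3.1(a), system (2.4) has a solution with $y_1=N$ and all $y_i\le2\rho$. Given $H$, a search through the nonnegative integers up to $2H(N)$ would therefore decide whether $N\in\mathcal W$. $\square$

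**Remark 5.3.** Nonconvexity is essential for question (i), since every KKT point of a convex problem is a global solution.

**Remark 5.4.** Theorem 4.4 is a worst-case statement in exact arithmetic, and the dimension, although fixed, is large. It does not conflict with the behavior observed in [4] on random data. It shows that no decidable condition on the data can characterize the problems whose rate depends monotonically on $\rho$.

**Remark 5.5.** The initial point lies outside $C$, as both algorithms permit. This is used only in Lemma 4.1(a), to create quantities of size $1/\rho$ at the first step. We have not proved the theorem for a feasible initial point, or for an open set of initial points.
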